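# Regret Under Partial Monitoring: A Short Proof by Power Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesa-Bianchi, Lugosi, and Stoltz showed that when the losses of a repeated game are linear combinations of its feedbacks, an exponentially weighted forecaster has per-round regret $O(n^{-1/3}\sqrt{\ln(1/\delta)})$ with probability $1-\delta$. The opponent may be adaptive, and the forecaster knows neither $n$ nor $\delta$. We prove this theorem by bounding one moment of one potential, using the monotonicity of power means, the exponential series, and Markov's inequality. The forecaster and the constant are those of the original theorem, and its requirement that $n$ be large disappears. We also correct the statement for $\delta$ near $1$, where it fails as printed, and give a short proof of the matching lower bound.

*Key words:* repeated games; partial monitoring; Hannan consistency; exponential weights

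## 1. A motivating example.

An inspector receives a sequence of parts, each either faulty or sound. She may test a part, ship it, or send it back. Shipping a faulty part costs one unit, and so does sending back a sound one. A test destroys the part and always costs one unit, but it is her only way of learning anything. She would like her total cost over $n$ parts to be close to that of the best fixed decision, however the supplier behaves.

This is the label-efficient game of Cesa-Bianchi, Lugosi, and Stoltz [4]. Their main theorem, which covers a large class of games, implies that her excess cost can be kept of order $n^{2/3}$ with high probability. They also show that this order is optimal. We give short, self-contained proofs of the general upper bound in §3 and of the lower bound in §4.

## 2. Definitions and earlier work.

A game has $N\ge2$ actions and $M$ outcomes. It is specified by a loss matrix $\mathbf L=[\ell(i,y)]$ with entries in $[0,1]$ and a feedback matrix $\mathbf H=[h(i,y)]$ with entries in $[-1,1]$. Both are $N\times M$ and known to the forecaster.

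In round $t$ the opponent selects an outcome $y_t$ as an arbitrary function of the past actions $I_1,\dots,I_{t-1}$. (A randomized opponent reduces to this case by conditioning.) The forecaster draws $I_t$ from a distribution $\mathbf p_t$, loses $\ell(I_t,y_t)$, and sees only $h(I_t,y_t)$. We write $\mathbb E_t$ for expectation given $I_1,\dots,I_{t-1}$. The regret is

$$R_n=\max_{j=1,\dots,N}R_{j,n},\qquad R_{j,n}=\sum_{t=1}^n\bigl(\ell(I_t,y_t)-\ell(j,y_t)\bigr).$$

**Example 2.1 (Inspection).** Order the actions of §1 as test, ship, send back, and the outcomes as faulty, sound. Then we may take

$$\mathbf L=\begin{bmatrix}1&1\\1&0\\0&1\end{bmatrix},\qquad \mathbf H=\begin{bmatrix}1&0\\1&1\\1&1\end{bmatrix}.$$

Each row of $\mathbf L$ is a combination of rows of $\mathbf H$ with coefficients in $\{-1,0,1\}$.

Regret under partial monitoring was studied by Rustichini [12]. The forecaster considered here comes from Piccolboni and Schindelhauer [11] and extends the bandit strategy of Auer et al. [1]. Its analysis in [4, Theorem 3.1] begins with a pathwise second-order regret bound for decreasing learning rates, proved in an appendix. Four lemmas based on Bernstein's martingale inequality and one based on the Hoeffding–Azuma inequality then control the random terms, leaving twelve terms to be collected. The account in Cesa-Bianchi and Lugosi [3, Chapter 6] follows the same general plan. Lattimore and Szepesvári [9] give a short derivation of the order $n^{2/3}$, but that derivation concerns the expected regret of another forecaster against an oblivious opponent.

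The argument closest to ours is that of Foster, Rakhlin, Sekhari, and Sridharan [6, Theorem 2.1]; see also Foster et al. [5]. We take from it the idea of subtracting the comparison action's estimate inside the exponential, so that one exponential moment controls both the weights and the estimation error. Their forecaster is different, its learning rate $\eta$ is constant, and its losses are averaged over $\mathbf p_t$. The exponent in their Chernoff bound is tied to $\eta$. This gives a deviation term of order $\eta^{-1}\ln(1/\delta)$, and a sublinear dependence on $\ln(1/\delta)$ only if $\eta$ is tuned to $\delta$. We also borrow from Györfi and Ottucsák [7] the use of Jensen's inequality to handle a decreasing learning rate (see also Kocák et al. [8]).

We add two observations. The inequality that handles the decreasing rate also frees the Chernoff exponent from the learning rate, which yields $\sqrt{\ln(1/\delta)}$ without tuning. Moreover, the realized regret can be made a coordinate of the potential. As a result, neither a separate regret bound for exponential weights nor a martingale concentration theorem is needed.

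## 3. The general upper bound.

Assume that $\mathbf L=\mathbf K\mathbf H$ for an $N\times N$ matrix $\mathbf K=[k(i,l)]$, and put

$$k^*=\max\Bigl\{1,\max_{i,l}|k(i,l)|\Bigr\},\qquad B=k^*N,\qquad S_n=(Bn)^{2/3}(\ln N)^{1/3}.$$

The forecaster is given in Figure 1.

> Start with $\tilde L_{i,0}=0$ for all $i$. In round $t=1,2,\dots$:
>
> (1) Set $\gamma_t=\min\{1,(B^2\ln N/t)^{1/3}\}$ and $\eta_t=(\gamma_t/B)^2$.
>
> (2) Draw $I_t$ with probabilities
> $$p_{i,t}=(1-\gamma_t)q_{i,t}+\frac{\gamma_t}{N},\qquad\text{where}\quad q_{i,t}=\frac{e^{-\eta_t\tilde L_{i,t-1}}}{\sum_{l}e^{-\eta_t\tilde L_{l,t-1}}}.$$
>
> (3) For each $i$, set $\tilde\ell_{i,t}=k(i,I_t)h(I_t,y_t)/p_{I_t,t}$ and $\tilde L_{i,t}=\tilde L_{i,t-1}+\tilde\ell_{i,t}$.

*Figure 1. The forecaster of [4].*

The truncation of $\gamma_t$ at $1$ is not written in [4], but the bound $p_{i,t}\ge\gamma_t/N$ used there requires it. When $\gamma_t=1$ the play is uniform, whatever the value of $\eta_t$. In all other rounds both parameters are exactly those of [4].

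The identity $\mathbf L=\mathbf K\mathbf H$ and the definition of $k^*$ give

$$\mathbb E_t\tilde\ell_{i,t}=\ell(i,y_t),\qquad |\tilde\ell_{i,t}|\le k^*/p_{I_t,t}.\tag{1}$$

**Theorem 3.1.** *Let $\mathbf L=\mathbf K\mathbf H$. For every opponent, every $n\ge1$, and every $x\ge7.44$, the forecaster of Figure 1 satisfies*

$$\mathbb P[R_n>xS_n]\le N^{-x^2/116}.$$

*In particular, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R_n\le (k^*N)^{2/3}(\ln N)^{1/3}\,n^{2/3}\,\max\Bigl\{7.44,\ 13\sqrt{\ln(1/\delta)}\Bigr\}.$$

For $\delta\le0.72$ the maximum equals its second term. The bound is then that of [4, Theorem 3.1], with $n$ in place of $n+1$ and no condition on $n$. Remark 3.1 shows that some constant inside the maximum is necessary, and that ours gives up nothing established in [4]. Taking $\delta=n^{-2}$, the Borel–Cantelli lemma gives Hannan consistency, that is, $\limsup_n R_n/n\le0$ almost surely.

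**Proof.** By Jensen's inequality, every positive random variable $V$ satisfies

$$(\mathbb E V^a)^{1/a}\le(\mathbb E V^b)^{1/b}\qquad\text{for }0<a\le b.\tag{2}$$

Fix an action $j$, and define

$$X_{i,t}=\ell(I_t,y_t)-\ell(j,y_t)+\tilde\ell_{j,t}-\tilde\ell_{i,t},\qquad Z_{i,t}=\sum_{s=1}^tX_{i,s}.$$

Our potential is the power mean

$$W_t=\Bigl(\frac1N\sum_{i=1}^Ne^{\eta_tZ_{i,t}}\Bigr)^{1/\eta_t},\qquad W_0=1.$$

For $i=j$ the estimates cancel, so $Z_{j,n}=R_{j,n}$. Keeping only this term of the sum gives

$$e^{R_{j,n}}\le N^{1/\eta_n}W_n.\tag{3}$$

Also, only the last term of $X_{i,t}$ depends on $i$, so $q_{i,t}$ is proportional to $e^{\eta_tZ_{i,t-1}}$. This lets us bound any positive moment of the growth of $W_t$.

**Lemma 3.1.** *If $\lambda>0$ and $\mu\ge\max\{\lambda,\eta_t\}$, then*

$$\Bigl(\mathbb E_t\bigl[(W_t/W_{t-1})^\lambda\bigr]\Bigr)^{1/\lambda}\le\Bigl(\mathbb E_t\sum_iq_{i,t}e^{\mu X_{i,t}}\Bigr)^{1/\mu}.$$

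*Proof.* By (2), replacing $\eta_{t-1}$ by $\eta_t\le\eta_{t-1}$ in the definition of $W_{t-1}$ cannot increase it. (For $t=1$ the value is $1$ at any rate.) Hence

$$\frac{W_t}{W_{t-1}}\le\left(\frac{\sum_ie^{\eta_tZ_{i,t}}}{\sum_ie^{\eta_tZ_{i,t-1}}}\right)^{1/\eta_t}=\Bigl(\sum_iq_{i,t}e^{\eta_tX_{i,t}}\Bigr)^{1/\eta_t}\le\Bigl(\sum_iq_{i,t}e^{\mu X_{i,t}}\Bigr)^{1/\mu},$$

where the last step is (2) again. Raise both ends to the power $\mu$, apply $\mathbb E_t$, and take $\mu$th roots. A third use of (2) lowers the exponent on the left from $\mu$ to $\lambda$. □

The right-hand side involves a single round and can be estimated from the exponential series.

**Lemma 3.2.** *If $\gamma_t\le g\le1$ and $\mu=g\gamma_t/B^2$, then*

$$\frac1\mu\ln\mathbb E_t\sum_iq_{i,t}e^{\mu X_{i,t}}\le\Bigl(3-\frac1N\Bigr)g+\frac{6g^2}{N}.$$

*Proof.* We omit the index $t$ from $X,p,q,\gamma$. By (1), the linear term satisfies

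$$\sum_iq_i\,\mathbb E_tX_i=\gamma\sum_i\Bigl(\frac1N-q_i\Bigr)\ell(i,y_t)\le\gamma\sum_i\frac{1-q_i}{N}\le\Bigl(1-\frac1N\Bigr)g.$$

For $m\ge2$ the function $p\mapsto p(1+2k^*/p)^m$ decreases on $(0,1]$. Since $p_l\ge\gamma/N$, it follows from (1) that

$$\mathbb E_t|X_i|^m\le\sum_lp_l\Bigl(1+\frac{2k^*}{p_l}\Bigr)^m\le\gamma\Bigl(1+\frac{2B}{\gamma}\Bigr)^m.$$

Put $z=g/B\le1/2$, so that $\mu(1+2B/\gamma)\le z^2+2z$. The terms of order at least two in $\mathbb E_te^{\mu X_i}$ therefore sum to at most

$$\gamma\sum_{m\ge2}\frac{(2z+z^2)^m}{m!}\le\gamma(2z^2+6z^3)=\mu\Bigl(2g+\frac{6g^2}{B}\Bigr).$$

To see the inequality, write the series as $2z^2+z^3f(z)$. The power series $f$ has nonnegative coefficients, so $f(z)\le f(1/2)=8(e^{5/4}-11/4)<6$.

Adding the linear term, and using $B\ge N$ and $\ln(1+u)\le u$, proves the lemma. □

We now complete the proof of the theorem. Write $x=7.44\,\theta$ with $\theta\ge1$. As $R_n\le n$, we may assume that $xS_n<n$. Then

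$$S_n=n\gamma_n=\frac{\ln N}{\eta_n},\qquad\theta\gamma_n<\frac1{7.44}.$$

Take $\lambda=\theta\eta_n$ and $\mu_t=\max\{\lambda,\eta_t\}$. The corresponding value of $g$ in Lemma 3.2 is

$$g_t=B^2\mu_t/\gamma_t=\max\{\theta\gamma_n^2/\gamma_t,\ \gamma_t\}.$$

For $t\le n$ we have $\gamma_n\le\gamma_t$, and so $\gamma_t\le g_t\le\min\{1,\theta\gamma_t\}$. The two lemmas give

$$\mathbb E_tW_t^\lambda\le e^{\lambda d_t}\,W_{t-1}^\lambda,\qquad d_t=\Bigl(3-\frac1N\Bigr)\theta\gamma_t+\frac{6\theta^2\gamma_t^2}{N}.\tag{4}$$

Since $\gamma_t\le\gamma_n(n/t)^{1/3}$, comparison with integrals yields $\sum_{t\le n}\gamma_t\le\frac32S_n$ and $\sum_{t\le n}\gamma_t^2\le3\gamma_nS_n$. Using $18\theta\gamma_n<2.42$ and $N\ge2$, we get

$$\sum_{t=1}^nd_t\le\theta S_n\Bigl(4.5+\frac{18\theta\gamma_n-1.5}{N}\Bigr)\le4.96\,\theta S_n.$$

Because $\lambda S_n=\theta\ln N$, iterating (4) and applying (3) gives

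$$\mathbb E\,e^{\lambda R_{j,n}}\le N^{\theta}\,\mathbb E\,W_n^\lambda\le N^{\theta+4.96\,\theta^2}.$$

This holds for each $j$, so Markov's inequality yields

$$\mathbb P[R_n>xS_n]\le e^{-\lambda xS_n}\sum_{j=1}^N\mathbb E\,e^{\lambda R_{j,n}}\le N^{1+\theta-2.48\,\theta^2}\le N^{-0.48\,\theta^2}\le N^{-x^2/116}.$$

The second assertion follows because $13^2\ln2>116$. □

**Remark 3.1 (Values of $\delta$ near one).** In [4] the bound $13S_{n+1}\sqrt{\ln(1/\delta)}$ is stated for all $\delta\in(0,1)$. It is deduced there from an estimate that always exceeds $(5+\sqrt6)S_{n+1}>7.44\,S_{n+1}$. That deduction therefore requires $13\sqrt{\ln(1/\delta)}>7.44$, and Theorem 3.1 gives the same bound throughout this range.

Without some restriction on $\delta$, the printed statement is false. Take $N=10$, $M=1$, $\mathbf L=\mathbf H=(0,1,\dots,1)^\top$, and $\mathbf K$ the identity. The regret is at least the number of rounds in which the uniform component of $\mathbf p_t$ is used and selects an action other than the first. This number is a sum of independent Bernoulli variables with parameters $0.9\gamma_t$, and its mean is asymptotic to $1.35S_n$. By Chebyshev's inequality, $\mathbb P[R_n\le1.31S_{n+1}]\to0$. For $\delta=0.99$, however, $13\sqrt{\ln(1/\delta)}<1.31$, so the printed statement would keep this probability at least $0.01$ for all large $n$.

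**Remark 3.2 (Other feedback structures).** The proof uses the estimates only through (1). It thus applies unchanged to the random feedback of [4, §7], where the signals lie in $[-1,1]$ and $\mathbf H$ is their matrix of means, once past signals are included in the conditioning. In [4, Corollary 4.2], the rate $n^{-1/3}$ is extended to every game admitting a Hannan-consistent forecaster by combining the upper bound with a reduction from [11]. Theorem 3.1 can be used in the same way; we do not reprove that reduction.

## 4. A matching lower bound.

We finish by showing that the order $n^{2/3}$ cannot be improved in general. The following result appears in [4, Theorem 5.1], with constant $1/7$ and for $n\ge64$.

**Theorem 4.1.** *In the game of Example 2.1, for every $n\ge1$ and every randomized forecaster, some fixed sequence of outcomes gives $\mathbb ER_n\ge\frac38n^{2/3}$.*

**Remark 4.1.** We use the random outcomes of [4]. In place of relative entropy and Pinsker's inequality, we bound the variance of the martingale of posterior beliefs. This is a classical method in games with incomplete information; see Aumann and Maschler [2]. As noted in [4], a related bound of the same order appears in Mertens et al. [10].

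**Proof.** Let $\varepsilon=n^{-1/3}$, and let $\sigma$ be a uniform random sign. Given $\sigma$, draw independent signs $\xi_1,\dots,\xi_n$ with mean $\varepsilon\sigma$. Let part $t$ be sound if $\xi_t=1$ and faulty otherwise. The three actions then lose $1$, $(1-\xi_t)/2$, and $(1+\xi_t)/2$. Given $\sigma$, one of them has mean loss $(1-\varepsilon)/2$ per round. Hence the best action in hindsight has expected total loss at most $n(1-\varepsilon)/2$.

Let $\mathcal F_t$ be generated by all of the forecaster's private randomization and the first $t$ feedbacks, so that $I_t$ is $\mathcal F_{t-1}$-measurable. The martingale $m_t=\mathbb E[\sigma\mid\mathcal F_t]$ starts at $0$ and moves only when $I_t=1$. In such a round, write $m=m_{t-1}$. The sign $\xi_t=\pm1$ has conditional probability $(1\pm\varepsilon m)/2$, and Bayes' rule gives $m_t=(m\pm\varepsilon)/(1\pm\varepsilon m)$. Therefore

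$$\mathbb E[(m_t-m)^2\mid\mathcal F_{t-1}]=\frac{\varepsilon^2(1-m^2)^2}{1-\varepsilon^2m^2}\le\varepsilon^2.$$

Let $\nu^2$, with $\nu\ge0$, be the expected number of tests in the $n$ rounds. Martingale increments are orthogonal, so $\mathbb E|m_t|\le(\mathbb Em_t^2)^{1/2}\le\varepsilon\nu$ for all $t\le n$.

Since $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=\varepsilon m_{t-1}$, the forecaster's conditional expected loss in round $t$ is at least $\frac12\bigl(1-\varepsilon|m_{t-1}|+\mathbb 1_{I_t=1}\bigr)$. Summing over $t$ and then minimizing over $\nu$, we obtain

$$\mathbb ER_n\ge\frac12\bigl(n\varepsilon-n\varepsilon^2\nu+\nu^2\bigr)\ge\frac{n\varepsilon}{2}-\frac{n^2\varepsilon^4}{8}=\frac38\,n^{2/3}.$$

The left-hand side is an average over outcome sequences, so at least one sequence satisfies the bound. □
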